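\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\arcsinh}{arcsinh}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\cc}{\mathsf c}
\newcommand{\cs}{\mathsf s}
\newcommand{\rup}{\overline r}
\newcommand{\rlo}{\underline r}

\title{When Does the Transpose Help to Find the Top Eigenvector?\\
A Sharp Threshold at Condition Number $3+2\sqrt2$}
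\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The power method approximates the top eigenvector of an asymmetric matrix $M$ using products with $M$ alone. We ask when an algorithm can do better if each query also provides a product with $M^\top$. The answer depends on the condition number $\kappa$ of the eigenvector matrix. For every fixed eigen-gap, we show that the transpose lowers the leading term of the worst-case query complexity if and only if $\kappa<3+2\sqrt2$.

We also estimate the size of the gain. For fixed $\kappa>1$, large dimension $d$ and inverse polynomial accuracy $\epsilon$: (i) the coefficient of $\log d$ has order $\gap^{-1/2}+\min\{1,\log\kappa\}/\gap$; (ii) this coefficient is determined exactly on an explicit interval of small $\kappa$; (iii) the coefficient of $\log(1/\epsilon)$ is that of the power method, although it can be improved when $\kappa=1$. The upper bounds come from a new momentum iteration. The lower bounds come from $3\times3$ Laurent polynomials and apply to all randomized adaptive algorithms.
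\end{abstract}

\tableofcontents

\section{Introduction}

Approximating the top eigenvector from matrix-vector products is a basic task in numerical linear algebra. For a symmetric $d\times d$ matrix with relative eigen-gap $\gap$, the Lanczos method needs about $\log d/\sqrt{\gap}$ products, and this is optimal \cite{KW,SER}. For asymmetric matrices, Chen and Zhang \cite{CZ} proved that order $\log d/\gap$ products with $M$ are necessary, which matches the power method. Their hard instance is a Ginibre matrix with a spike, $G+\lambda uu^\top$.

They also observe that this instance becomes easy once products with $M^\top$ are available, since it can then be symmetrized. For this \emph{two-side} model they prove a lower bound for a different task, namely recovering the independent vectors $u_l,u_r$ from $G+\lambda u_lu_r^\top$, a matrix without an outlying eigenvalue. Separately, they point out that their upper bound involves the eigenvector condition number $\kappa$ and that their lower bound does not.

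In this paper we connect these two remarks. A normal matrix ($\kappa=1$) can always be symmetrized without changing its eigenvectors. How far from normal can a matrix be before its transpose stops being useful?

\paragraph{Article Structure.} The rest of this section describes the results, techniques and earlier work. Section~\ref{sec:main} states the main theorem and gives the roadmap of the lower bound. Section~\ref{sec:upper} presents the algorithms and two examples. The missing proofs are in Sections~\ref{sec:pf-lower} and~\ref{sec:pf-upper}, and Section~\ref{sec:summary} concludes.

\subsection{The Role of the Condition Number}

Throughout, a two-side query consists of one product with $M$ and one with $M^\top$. This is what a single pass over the entries of $M$ provides.

\begin{thm}[Main theorem, informally]
Fix the eigen-gap and a bound $\kappa$ on the eigenvector condition number, and let $d\to\infty$. If $\kappa<3+2\sqrt2$, some two-side algorithm uses fewer queries than every one-side algorithm, by a constant factor. If $\kappa\ge3+2\sqrt2$, no two-side algorithm improves on the power method by more than a factor $1+o(1)$.
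\end{thm}

The threshold does not depend on the gap. Our further results are as follows.
\begin{enumerate}
\item[(i)] \textbf{Order of the gain.} For $\gap\le1/2$, the coefficient of $\log d$ in the complexity is, up to universal constants,
\[
\frac1{\sqrt{\gap}}+\frac{\min\{1,\log\kappa\}}{\gap}.
\]
So the square-root speed-up survives exactly when $\kappa=1+O(\sqrt{\gap})$.
\item[(ii)] \textbf{Exact constant.} On an explicit interval of condition numbers starting at $1$, we find the coefficient itself.
\item[(iii)] \textbf{Accuracy.} For every $\kappa>1$, the coefficient of $\log(1/\epsilon)$ equals that of the power method. The transpose can shorten the search for a vector that overlaps the top eigenvector, but not the refinement of that vector.
\end{enumerate}
Between the interval in (ii) and the threshold, our two bounds on the coefficient of $\log d$ differ by a bounded factor. We do not determine its exact value there.

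\paragraph{Comparison with the Symmetric Case.} To our knowledge, the best two-side lower bound in the literature for this problem is the $\Omega(\log d/\sqrt{\gap})$ inherited from symmetric matrices \cite{SER}. The general upper bound is that of the power method, $O(\log(\kappa d/\epsilon)/\gap)$; see \cite{CZ}. By (i), neither has the right order when $\sqrt{\gap}\ll\kappa-1\ll1$ and $\epsilon$ is constant.

\paragraph{Techniques.} A two-side algorithm effectively evaluates polynomials in the noncommuting matrices $M$ and $M^\top$, so scalar approximation theory does not apply directly. For the lower bound we construct a matrix Laurent polynomial $A(z)$. On the unit circle it is well conditioned and has no eigenvalue outside the unit disk. At a real point $z=\rho>1$, it imitates an outlying eigenvalue in every word formed from $A(z)$ and the continuation of its adjoint. A Bernstein--Walsh type estimate then shows that one query amplifies the outlier by at most $\rho$.

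For the upper bound we apply M\"obius maps to $M$ and $M^\top$ inside a momentum recurrence. The imaginary part of the characteristic function of this recurrence is governed by a Blaschke product of degree two, which we control through the numerical radius. The two constructions meet at $(\kappa+\kappa^{-1})/2=3$.

\paragraph{Related Work.} Besides \cite{CZ}, the closest lower bounds are those for symmetric eigenproblems \cite{SER,BHSW}. The reduction from adaptive algorithms to block Krylov methods is due to Chewi et al.\ \cite{Chewi} and was developed in \cite{BN,DEM}. Our Lemma~\ref{lem:reduction} is a noncommutative version of that idea. The part of our instance that handles the accuracy is a chain in the spirit of Nemirovsky and Yudin \cite{NY}. One-side and two-side access have recently been compared for linear systems \cite{DEM,CEMMU} and for low-rank approximation \cite{HHT}.

On the algorithmic side, passing to the Hermitian part of a normal matrix is standard; see \cite{MMSUW} for a recent use. Cowal, Marshall and Pollock \cite{CMP1,CMP2} accelerate the one-side power method by momentum when the remaining eigenvalues lie in special regions, such as a deltoid. We allow them to fill the disk. Our stability proof uses a sign condition on an imaginary part together with a separate check on the real axis, as is done for negative imaginary systems in control theory \cite{LP}.

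\subsection{Notation}

Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. Eigenvalues are ordered by $|\lambda_1|\ge|\lambda_2|\ge\cdots$. A matrix is \emph{$\kappa$-diagonalizable} if it equals $VDV^{-1}$ for complex matrices $V,D$ with $D$ diagonal and $\|V\|\|V^{-1}\|\le\kappa$. This property is preserved by unitary similarity and by direct sums. We write $\cD(\kappa)$ for the $\kappa$-diagonalizable matrices of spectral radius at most $1$. Given $\lambda>1$ and $\kappa\ge1$, we put
\[
\gap=1-\lambda^{-1},\qquad \gamma=\log\lambda,\qquad k=\log\kappa,\qquad K=\frac{\kappa+\kappa^{-1}}2=\cosh k .
\]
Thus $\kappa=3+2\sqrt2$ corresponds to $K=3$. We write $\cc(z)=(z+z^{-1})/2$ and $\cs(z)=(z-z^{-1})/2$. A \emph{word} $\omega(X,Y)$ is a product of $|\omega|\ge0$ factors, each equal to $X$ or $Y$. A \emph{polynomial} $p(X,Y)$ is a real linear combination of words.

\section{The Two-side Query Complexity}\label{sec:main}

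\subsection{The Setting and the Main Theorem}

Let $\cM_d(\lambda,\kappa)$ be the set of real $\kappa$-diagonalizable $d\times d$ matrices with $|\lambda_1|\ge\lambda$ and $|\lambda_2|\le1$. For such a matrix $M$, the eigenvalue $\lambda_1$ is real and simple. We write
\begin{equation}\label{eq:split}
M=M_0+\lambda_1vw^\top,\qquad \|v\|=1,\quad w^\top v=1,
\end{equation}
where $v$ and $w$ are the real right and left eigenvectors. Then $M_0\in\cD(\kappa)$, $1\le\|w\|\le\kappa$, and $M^j=M_0^j+\lambda_1^jvw^\top$ for $j\ge1$.

\paragraph{Query model.} A one-side query maps $x\in\R^d$ to $Mx$. A two-side query maps $x,y\in\R^d$ to $(Mx,M^\top y)$. Algorithms may be randomized and adaptive, and they know $\lambda$ and $\kappa$. An algorithm \emph{succeeds} if its output $\hat v\in\R^d$ satisfies $\min_\pm\|\hat v\pm v\|\le\epsilon$. Let $Q_1$ and $Q_2$ be the least numbers of one-side and two-side queries that give success probability at least $2/3$ on every matrix in $\cM_d(\lambda,\kappa)$.

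In asymptotic statements $\lambda$ and $\kappa$ are fixed, $d\to\infty$, and $d^{-O(1)}\le\epsilon\le1/4$.

The main theorem involves two rates. For the first, define
\[
\chi=\begin{cases}\sqrt{1-K^{-2}}=\tanh k,&1\le K\le2,\\ \tfrac12\sqrt{K+1},&2\le K\le3,\\ 1,&K\ge3,\end{cases}
\]
and
\begin{equation}\label{eq:rup}
\rup(\lambda,\kappa)=\begin{cases}\arccosh(\lambda/K),&\text{if }K^2\le\dfrac{2\lambda^2}{\lambda^2+1},\\[6pt] \arcsinh\big(\chi^{-1}\sinh\gamma\big),&\text{otherwise.}\end{cases}
\end{equation}
The two expressions agree on the common boundary, so $\rup$ is continuous and nonincreasing in $\kappa$.

For the second, call $(n,\theta,R)$ \emph{admissible} if $n\ge1$ is an integer, $0\le\theta<1$, $R>\max\{1,\theta\lambda^n\}$, and
\begin{equation}\label{eq:adm}
K\,\cc(R)+\frac{(K+1)\theta}{1-\theta^2}\,\cs(R)<\frac{\lambda^nR-\theta}{R-\theta\lambda^n}.
\end{equation}
Let $\rlo(\lambda,\kappa)$ be the supremum of $n^{-1}\log R$ over admissible triples.

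\begin{thm}[Main theorem]\label{thm:main}
For every $\lambda>1$ and $\kappa>1$,
\[
\frac{\log d}{2\rup}-o(\log d)\ \le\ Q_2-\frac{\log(1/\epsilon)}{\gamma}\ \le\ \frac{\log d}{2\rlo}+o(\log d).
\]
The lower bound also holds for the number of rounds when $d^{o(1)}$ two-side queries are allowed in each round.
\end{thm}

Theorem~\ref{thm:main} follows from Proposition~\ref{prop:estimation} and Theorem~\ref{thm:upper} below. The same arguments give two simpler cases, which serve as baselines.

\begin{prop}\label{prop:baseline}
For every $\kappa\ge1$ we have $Q_1=\log(\sqrt d/\epsilon)/\gamma+o(\log d)$, attained by the power method. For $\kappa=1$ we have $Q_2=\log(\sqrt d/\epsilon)/\arccosh\lambda+o(\log d)$.
\end{prop}

\begin{corollary}\label{cor:main}
Let $\lambda>1$ and $\kappa>1$.
\begin{enumerate}
\item[(a)] If $\kappa<3+2\sqrt2$, then $\limsup_d Q_2/Q_1<1$. If $\kappa\ge3+2\sqrt2$, then $Q_2/Q_1\to1$.
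\item[(b)] If $K^2\le2\lambda^2/(\lambda^2+1)$, then
\[
Q_2=\frac{\log d}{2\arccosh(\lambda/K)}+\frac{\log(1/\epsilon)}{\log\lambda}+o(\log d).
\]
\item[(c)] If $\gap\le1/2$, then $1/\rup$ and $1/\rlo$ are both within universal constant factors of $\gap^{-1/2}+\min\{1,\log\kappa\}/\gap$.
\end{enumerate}
\end{corollary}

\begin{proof}
Taking $\theta=0$ in \eqref{eq:adm} gives
\begin{equation}\label{eq:theta0}
\rlo\ge n^{-1}\arccosh(\lambda^n/K)\qquad\text{whenever }\lambda^n>K .
\end{equation}
The case $n=1$ proves (b), and letting $n\to\infty$ gives $\rlo\ge\gamma$.

For (a), note that $\rup=\gamma$ when $K\ge3$. When $K<3$, set $n=1$ and $R=\lambda$ in \eqref{eq:adm}, multiply by $1-\theta$, and let $\theta\uparrow1$. The left side tends to $\frac{K+1}2\cs(\lambda)$ and the right side tends to $2\cs(\lambda)$. Hence \eqref{eq:adm} holds for some $\theta<1$. It still holds for some $R>\lambda$ by continuity, so $\rlo>\gamma$. Now compare with Proposition~\ref{prop:baseline}.

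For (c), take $n=\lceil k^2/\gamma\rceil$ in \eqref{eq:theta0}. Since $\cosh x\le e^{x^2/2}$, we have $\arccosh(\lambda^n/K)\ge\sqrt{2n\gamma-k^2}\ge\sqrt{n\gamma}$. Therefore
\[
1/\rlo\le\gamma^{-1}\min\big\{1,\sqrt{\gamma+k^2}\big\}.
\]
In the other direction, $\rup\le\arccosh\lambda=O(\sqrt\gamma)$. We also have $\rup\le\arcsinh(\chi^{-1}\sinh\gamma)$ in both cases of \eqref{eq:rup}. Indeed, in the first case $h=\chi^{-1}\sinh\gamma$ satisfies
\[
1+h^2=\lambda^2-2\lambda\chi h+h^2\ge\lambda^2(1-\chi^2)=\lambda^2/K^2.
\]
Concavity of $\arcsinh$ now gives $\rup\le\gamma/\chi$. Finally, $\chi$ has order $\min\{1,k\}$ and $\gamma$ has order $\gap$.
\end{proof}

\begin{remark}\label{rem:model}
The two-side query of \cite{CZ} returns $(Mu,M^*u)$ for one vector $u$. If $u$ may be complex, as in their one-side model, then $u=x+\mathrm iy$ simulates our query, and Theorem~\ref{thm:main} holds unchanged. If every product is charged separately, the lower bound is unchanged and the $\log d$ term of the upper bound doubles. The order in (c) is therefore the same under that count, but we do not claim that the threshold is.
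\end{remark}

\subsection{Proof Roadmap: Reduction}

We first show that, on a randomly rotated matrix, an algorithm can only apply polynomials to Gaussian vectors.

\begin{lemma}\label{lem:reduction}
Let $H\in\R^{d\times d}$ be fixed, let $O$ be a Haar orthogonal matrix, and put $M=OHO^\top$. Suppose that an algorithm runs for $T$ rounds, learns $Mx$ and $M^\top x$ for $b$ vectors $x$ in each round, and outputs $\hat v$. Then, on an enlarged probability space, there are independent standard Gaussian vectors $g_1,\dots,g_q$, with $q=bT+1$, such that almost surely
\[
O^\top\hat v\in\operatorname{span}\{\omega(H,H^\top)g_i:\ |\omega|\le T,\ i\le q\}.
\]
If the algorithm learns only $Mx$, then only powers of $H$ are needed.
\end{lemma}

\subsection{Proof Roadmap: Interpolating Families}

Next we need matrices in $\cD(\kappa)$ that polynomials cannot quickly separate from the scalar $\lambda$. For a Laurent polynomial $A(z)$ with real matrix coefficients, put $A^\sharp(z)=A(1/z)^\top$. On the unit circle, $A^\sharp(z)=A(z)^*$.

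\begin{defn}
Let $\rho>1$. A \emph{$(\rho,\kappa)$-family} is a Laurent polynomial $A(z)=A_{-1}z^{-1}+A_0+A_1z$ with coefficients in $\R^{3\times3}$ such that
\begin{enumerate}
\item[(F1)] $A(z)\in\cD(\kappa)$ whenever $|z|=1$;
\item[(F2)] $e_1^\top\omega\big(A(\rho),A^\sharp(\rho)\big)e_1=\lambda^{|\omega|}$ for every word $\omega$.
\end{enumerate}
\end{defn}

\begin{prop}\label{prop:family}
For $1\le\kappa\le3+2\sqrt2$ there is a $(\rho,\kappa)$-family with $\log\rho=\rup(\lambda,\kappa)$.
\end{prop}

\subsection{Proof Roadmap: Estimation}

The hard instance hides one outlier among many copies of the values of $A$ at roots of unity. We attach the same weakly coupled chain to the outlier and to every copy. An algorithm has to isolate the outlier before it can profit from walking along the chain, so the two costs add.

\begin{prop}\label{prop:estimation}
Suppose that a $(\rho,\kappa_0)$-family exists, and let $\kappa>\kappa_0$ and $0<\delta<1/2$. For large $d$ there is a distribution on $\cM_d(\lambda,\kappa)$ on which every algorithm with $d^{o(1)}$ two-side queries per round and at most
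\[
\frac{\log(1/\epsilon)}\gamma+(1-2\delta)\frac{\log d}{2\log\rho}
\]
rounds succeeds with probability $o(1)$.
\end{prop}

Apply this to the families of Proposition~\ref{prop:family}, and let $\delta\downarrow0$ and $\kappa_0\uparrow\min\{\kappa,3+2\sqrt2\}$. Since $\rup$ is continuous, and constant beyond the threshold, we obtain the lower bound of Theorem~\ref{thm:main}.

\section{Upper Bounds: A Two-side Momentum Method}\label{sec:upper}

Fix an admissible triple $(n,\theta,R)$. Since \eqref{eq:adm} is strict, we can choose
\begin{equation}\label{eq:beta}
\beta_1>K,\qquad\beta_2>\frac{(K+1)\theta}{1-\theta^2}
\end{equation}
so that $u(z):=\beta_1\cc(z)+\beta_2\cs(z)$ satisfies
\begin{equation}\label{eq:growth}
u(R)<m_{\theta/R}(\lambda^n),\qquad\text{where }m_\zeta(x):=\frac{x-\zeta}{1-\zeta x}.
\end{equation}
With $F=M^n$, the iteration is
\begin{equation}\label{eq:iter}
\begin{gathered}
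y_t=x_t+\theta p_{t-1},\qquad p_t=Fy_t-\theta x_{t-1},\\
y_t'=x_t+\theta p'_{t-1},\qquad p'_t=F^\top y'_t-\theta x_{t-1},\\
(\beta_1+\beta_2)\,x_{t+1}=p_t+p'_t-(\beta_1-\beta_2)\,x_{t-1}.
\end{gathered}
\end{equation}
Each step costs $n$ two-side queries. The state $\Xi_t=(x_t,x_{t-1},p_{t-1},p'_{t-1})\in\R^{4d}$ evolves linearly, and we write $\Xi_{t+1}=\cL_F\Xi_t$.

\paragraph{The algorithm.} It uses two integer constants $L_0$ and $s$.
\begin{enumerate}
\item Draw a standard Gaussian $\Xi_0$ and run \eqref{eq:iter} for $L=\lceil\log d/(2\log R)\rceil+L_0$ steps.
\item Draw independent standard Gaussian scalars $\xi_t,\xi_t'$ and form
\[
h=\sum_{t<L}\xi_ty_t+(M^\top)^s\sum_{t<L}\xi'_ty'_t .
\]
\item Run the power method from $h$ and output the normalized iterate.
\end{enumerate}

\begin{thm}\label{thm:upper}
There are $L_0$, $s$ and $C$, independent of $d$, $\epsilon$ and $M$, such that on every $M\in\cM_d(\lambda,\kappa)$ the algorithm succeeds with probability at least $2/3$ after at most
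\[
\frac{n\log d}{2\log R}+\frac{\log(1/\epsilon)}\gamma+C
\]
two-side queries.
\end{thm}

Optimizing over admissible triples gives the upper bound of Theorem~\ref{thm:main}. The proof rests on two lemmas. The iteration is uniformly stable when there is no outlier, and an outlier makes it grow at rate at least $R$.

\begin{lemma}\label{lem:stable}
If $F_0\in\cD(\kappa)$ is real, then $\cL_{F_0}$ has spectral radius less than $1$. Moreover $\|(z-\cL_{F_0})^{-1}\|\le C$ for $|z|=1$, where $C$ depends only on $\kappa,\theta,\beta_1,\beta_2$.
\end{lemma}

\begin{lemma}\label{lem:grow}
If $M\in\cM_d(\lambda,\kappa)$ and $F=M^n$, then $\cL_F$ has a real eigenvalue of modulus at least $R$.
\end{lemma}

If only the order of the complexity matters, it is enough to run the Lanczos method on $M^n+(M^\top)^n$ and then switch to the power method. This gives a non-asymptotic bound and needs no normalization of $M$.

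\begin{prop}\label{prop:lanczos}
Let $\gap\le1/2$, $1\le\kappa\le e$, $d\ge2$ and $\epsilon\le1/4$. There is an algorithm that succeeds with probability at least $2/3$ on every nonzero real $\kappa$-diagonalizable $M$ with $|\lambda_1|\ge\lambda|\lambda_2|$, using
\[
O\Big(\frac{\sqrt{\gap}+\log\kappa}{\gap}\,\log d+\frac{\log(1/\epsilon)}{\gap}\Big)
\]
products with $M$ or $M^\top$. The implied constant is universal.
\end{prop}

\subsection{Examples}

\textbf{Example 1 (small condition number).} Let $\lambda=1.01$ and fix $\epsilon$. One-side algorithms need about $50.2\log d$ queries, whatever $\kappa$ is. The two-side complexity is about $3.5\log d$ at $\kappa=1$. At $\kappa=1.1$, Corollary~\ref{cor:main}(b) applies and gives about $4.8\log d$. At $\kappa=6$ it is about $50.2\log d$ again.

\medskip\noindent\textbf{Example 2 (critical condition number).} Let
\[
A(z)=V\diag(z,z^{-1},\lambda^{-1})V^{-1},\qquad V=\begin{pmatrix}1&1&1\\1&0&1\\0&-1&-1\end{pmatrix}.
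\]
The eigenvalues of $VV^\top$ are $1$ and $3\pm2\sqrt2$, so $V$ has condition number $3+2\sqrt2$. Both $A(\lambda)$ and $A^\sharp(\lambda)$ send $e_2$ to $\lambda^{-1}e_2$ and send $e_1$ into $\lambda e_1+\R e_2$. Hence $A$ is a $(\lambda,3+2\sqrt2)$-family. Its moments are
\[
e_1^\top A(z)^je_1=z^j+z^{-j}-\lambda^{-j}.
\]
The first term imitates the outlier for $M$, the second does so for $M^\top$, and the third restores the total mass to $1$. These three unit masses account for the critical value $K=3$.

\section{Missing Proofs of the Lower Bound}\label{sec:pf-lower}

\subsection{Proof of Lemma~\ref{lem:reduction}}

Condition on the random seed of the algorithm. We expose $O$ gradually. At each moment the history determines a subspace $\cW$ and the restriction $O|_\cW$. We maintain the property that, given the history, $O|_{\cW^\perp}$ is a uniformly random isometry onto $(O\cW)^\perp$. Initially $\cW=\{0\}$. There are two operations, each applied to a vector determined by the history:
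\begin{itemize}
\item to \emph{pull} $x$, expose $O^\top x$ and add it to $\cW$;
\item to \emph{push} $y$, expose $Oy$ and add $y$ to $\cW$.
\end{itemize}
A uniform isometry conditioned on the image or preimage of one unit vector is uniform between the orthogonal complements. Hence both operations preserve the property.

With each pull we associate a vector $g$. Let $g'$ be a fresh standard Gaussian vector. If $x\in O\cW$, put $g=g'$. Otherwise, the normalized projection $\nu$ of $O^\top x$ onto $\cW^\perp$ is conditionally uniform on the unit sphere of $\cW^\perp$. In that case put
\[
g=\Pi_{\cW}\,g'+\|\Pi_{\cW^\perp}g'\|\,\nu ,
\]
where $\Pi$ denotes orthogonal projection and $\cW$ is the subspace before the pull. In both cases $g$ is standard Gaussian given the past, and $O^\top x\in\cW+\R g$ almost surely. We add $g'$ to the history, which does not affect the conditional law of $O$.

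In each round, pull the $b$ query vectors $x$, and then push the vectors $HO^\top x$ and $H^\top O^\top x$. This exposes $Mx$ and $M^\top x$, so the next queries are determined by the history. By induction, after $t$ rounds $\cW$ lies in the span of words of length at most $t$ applied to the Gaussian vectors created so far. Finally, pull $\hat v$. For a one-side algorithm, omit the pushes of $H^\top O^\top x$. \qed

\subsection{Proof of Proposition~\ref{prop:family}}

\paragraph{Parameters.} Put $r=\rup$, $\rho=e^r$ and $\sigma=\sqrt{1-\chi^2}$. Let $h=\lambda\chi$ in the first case of \eqref{eq:rup}, and $h=\chi^{-1}\sinh\gamma$ in the second. In both cases
\begin{equation}\label{eq:h}
0\le h\le\sinh r,\qquad(\lambda-\chi h)^2+(\sigma h)^2=\cosh^2r .
\end{equation}
Indeed, in the first case the sum of squares is $\lambda^2/K^2$, and $h\le\sinh r$ is equivalent to $K^2\le2\lambda^2/(\lambda^2+1)$. In the second case $h=\sinh r$, and the sum is $\lambda^2-2\lambda\sinh\gamma+h^2=1+h^2$. Set
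\[
\alpha_1=\frac{\lambda-\chi h}{\cosh r},\qquad\alpha_2=\frac{\sigma h}{\cosh r},\qquad\alpha_3=\frac h{\sinh r}.
\]

\paragraph{A normal family.} Let $J=\diag(1,-1,-1)=2e_1e_1^\top-I$ and
\[
E(z)=\begin{pmatrix}\alpha_1\cc(z)&\alpha_3\cs(z)-\alpha_2\cc(z)&0\\ \alpha_3\cs(z)+\alpha_2\cc(z)&\alpha_1\cc(z)&0\\0&0&\lambda^{-1}\end{pmatrix}.
\]
Then $E^\sharp(z)=JE(z)J$. For $z=e^{\mathrm it}$, the upper $2\times2$ block is $(\alpha_1\cos t)I$ plus a skew-Hermitian matrix, so it is normal. By \eqref{eq:h}, its eigenvalues have squared modulus $\cos^2t+\alpha_3^2\sin^2t\le1$. Thus $E(z)\in\cD(1)$ on the unit circle.

\paragraph{The similarity.} Define
\[
a=\begin{cases}\big(\cosh\frac k2,\,-\sinh\frac k2,\,0\big)^\top,&K\le2,\\[2pt] \big(\sqrt2\,\chi,\,-\sqrt2\,\sigma,\,\sqrt{K-2}\big)^\top,&2<K\le3.\end{cases}
\]
We have $\sigma=1/K$ in the first range and $\sigma^2=(3-K)/4$ in the second. Substitution shows that in both ranges
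\begin{equation}\label{eq:a}
a_1=\cosh\tfrac k2,\qquad a^\top Ja=1,\qquad\chi(a_1^2-a_2^2)-2\sigma a_1a_2=2\chi .
\end{equation}
By the first two identities, $a=\cosh\frac k2\,e_1+\sinh\frac k2\,\nu$ for a unit vector $\nu\perp e_1$. The symmetric matrix $S=\exp\big(\frac k2(e_1\nu^\top+\nu e_1^\top)\big)$ has eigenvalues $1$ and $e^{\pm k/2}$. It satisfies $Se_1=a$ and $JSJ=S^{-1}$. Put
\[
A(z)=S^{-1}E(z)S .
\]
Then (F1) holds, and
\begin{equation}\label{eq:J}
A^\sharp(z)=JA(z)J,\qquad e_1^\top A(z)^je_1=a^\top JE(z)^ja .
\end{equation}

\paragraph{The moments at $\rho$.} Let $\mu=\lambda-2\chi h$. Then
\[
E(\rho)-\mu I=\begin{pmatrix}\chi h&(1-\sigma)h&0\\(1+\sigma)h&\chi h&0\\0&0&\lambda^{-1}-\mu\end{pmatrix},
\]
so the upper block of $E(\rho)$ has eigenvalues $\lambda$ and $\mu$. In the first case of \eqref{eq:rup} we have $K<2$ and hence $a_3=0$. In the second case $\mu=\lambda^{-1}$. Either way $(\lambda^{-1}-\mu)a_3=0$. It follows that $(E(\rho)-\lambda)(E(\rho)-\mu)a=0$ and, by \eqref{eq:a},
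\[
a^\top J(E(\rho)-\mu)a=h\big[\chi(a_1^2-a_2^2)-2\sigma a_1a_2\big]=2\chi h=\lambda-\mu .
\]
The sequence $e_1^\top A(\rho)^je_1$ therefore begins with $1,\lambda$ and satisfies the second-order recurrence with characteristic roots $\lambda,\mu$. Hence it equals $\lambda^j$ for all $j$.

By \eqref{eq:J}, a word in $A(\rho)$ and $A^\sharp(\rho)$ is a product of copies of $A(\rho)$ and $J$. Substituting $J=2e_1e_1^\top-I$ expresses its $(1,1)$ entry as a polynomial in the moments $e_1^\top A(\rho)^je_1$. This polynomial depends only on the word. The $1\times1$ matrices $A=\lambda$ and $J=1$ have the same moments, so the entry equals $\lambda^{|\omega|}$. This is (F2). \qed

\subsection{Proof of Proposition~\ref{prop:estimation}}

\paragraph{The instance.} Let $\eta=(\log d)^{-3}$. Let $j$ be the largest positive integer with $\eta\lambda^{-j}\ge16\epsilon$, or $j=0$ if there is none. Then $j=\gamma^{-1}\log(1/\epsilon)-O(\log\log d)$, so it suffices to consider algorithms with
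\[
T=j+\Big\lfloor(1-\delta)\frac{\log d}{2\log\rho}\Big\rfloor=\Theta(\log d)
\]
rounds. Let $\mathcal Z$ be the set of $(2T+1)$-th roots of unity. The matrices $A(z)$, $z\in\mathcal Z$, have $O(T)$ eigenvalues in total. So we can choose $\tau\in[1-1/T,1]$ at distance $\Omega(T^{-2})$ from all their moduli.

On $\R^{2T}$, with standard basis $f_1,\dots,f_{2T}$, define $Uf_i=\tau f_{i+1}$, where $f_{2T+1}=f_1$. Put
\[
N=\begin{pmatrix}\lambda&0\\\eta f_1&U\end{pmatrix},\qquad
\tilde A(z)=\begin{pmatrix}A(z)&0\\\eta f_1e_1^\top&U\end{pmatrix}=\tilde A_{-1}z^{-1}+\tilde A_0+\tilde A_1z .
\]
Write $f_0$ for the first basis vector in either space. With $P$ the cyclic permutation matrix of order $2T+1$, let
\[
B=\tilde A_{-1}\otimes P^\top+\tilde A_0\otimes I+\tilde A_1\otimes P .
\]
This is a real matrix of order $D=(2T+1)(2T+3)$, and it is unitarily similar to $\bigoplus_{z\in\mathcal Z}\tilde A(z)$. Finally let
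\[
H=N\oplus B^{\oplus m}\oplus0\in\R^{d\times d},\qquad m=\lfloor(d-2T-1)/D\rfloor=d^{1-o(1)},
\]
and let $M=OHO^\top$ with $O$ Haar orthogonal.

\paragraph{Membership in $\cM_d(\lambda,\kappa)$.} For $z\in\mathcal Z$, solve $XA(z)-UX=\eta f_1e_1^\top$. Diagonalizing $A(z)$ and the normal matrix $U$ gives $\|X\|_F=O(\eta T^2)=o(1)$. Moreover
\[
\tilde A(z)=\begin{pmatrix}I&0\\X&I\end{pmatrix}\big(A(z)\oplus U\big)\begin{pmatrix}I&0\\-X&I\end{pmatrix}.
\]
Hence $\tilde A(z)\in\cD\big(\kappa_0(1+\|X\|)^2\big)\subset\cD(\kappa)$ for large $d$. In the same way, $N$ is $(1+o(1))$-diagonalizable. The only eigenvalue of $H$ outside the closed unit disk is $\lambda$, so $M\in\cM_d(\lambda,\kappa)$.

The top eigenvector $v_H$ of $H$ lies in the block $N$. It is the normalization of
\[
f_0+\eta\sum_{i\ge0}\lambda^{-i-1}U^if_1,
\]
a vector with nonnegative entries and norm at most $2$. Since $\tau^T\ge1/4$, we get $f_j^\top v_H\ge\eta\lambda^{-j}/8$ if $j\ge1$. Also $f_0^\top v_H\ge1/2$. In either case
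\begin{equation}\label{eq:coord}
f_j^\top v_H\ge2\epsilon .
\end{equation}

\paragraph{A polynomial inequality.} We claim that every polynomial $p$ of degree at most $T$ satisfies
\begin{equation}\label{eq:BW}
\|f_j^\top p(N,N^\top)\|\le(2T+1)\,\rho^{T-j}\,\|p(B,B^\top)\| .
\end{equation}
Consider the row vector $\varphi(z)=f_j^\top p(\tilde A(z),\tilde A^\sharp(z))$. Expand each word as a sum over paths of coordinates starting at $f_j$. Only steps inside the upper $3\times3$ block depend on $z$. Since $j\le T$, a path needs at least $j$ steps to enter that block. Thus $\varphi$ involves only the powers $z^i$ with $|i|\le T-j$. By discrete Fourier inversion, each coefficient has norm at most $\max_{z\in\mathcal Z}\|\varphi(z)\|\le\|p(B,B^\top)\|$. Hence $\|\varphi(\rho)\|$ is at most the right side of \eqref{eq:BW}.

Now compress a word in $\tilde A(\rho),\tilde A^\sharp(\rho)$ to the span of $f_0,\dots,f_{2T}$, and expand it in blocks. Every maximal run of factors $A(\rho),A^\sharp(\rho)$ appears between $e_1^\top$ and $e_1$. By (F2), each such factor may be replaced by $\lambda$. The compression is therefore the same word in $N,N^\top$. So $f_j^\top p(N,N^\top)$ is a subvector of $\varphi(\rho)$, which proves \eqref{eq:BW}.

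\paragraph{Conclusion.} By Lemma~\ref{lem:reduction},
\[
y:=O^\top\hat v=\sum_{i\le q}p_i(H,H^\top)g_i,
\]
where $q=d^{o(1)}$ and the $p_i$ are random polynomials of degree at most $T$. Let $g_i^N$ be the part of $g_i$ in the block $N$. Arrange its parts in the $m$ copies of $B$ as the columns of $G_i\in\R^{D\times m}$, and stack the $G_i$ into $G\in\R^{qD\times m}$. We have $\mathbb E\|GG^\top/m-I\|_F^2\le2(qD)^2/m\to0$. So, with probability $1-o(1)$,
\[
GG^\top\succeq\tfrac m4I\qquad\text{and}\qquad\sum_i\|g_i^N\|^2\le2q(2T+1).
\]
This event does not refer to the $p_i$. On it, the part $y_B$ of $y$ in the copies of $B$ satisfies
\[
\|y_B\|^2=\Big\|\sum_ip_i(B,B^\top)G_i\Big\|_F^2\ge\frac m4\sum_i\|p_i(B,B^\top)\|^2 .
\]
Combining this with \eqref{eq:BW} and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:final}
|f_j^\top y|\le\rho^{T-j}\,d^{-1/2+o(1)}\,\|y_B\| .
\end{equation}
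By the choice of $T$, the factor in front of $\|y_B\|$ is at most $d^{-\delta/2+o(1)}<1$. But success means $\|y\pm v_H\|\le\epsilon$ for one of the signs. This forces $\|y_B\|\le\epsilon$ and, by \eqref{eq:coord}, $|f_j^\top y|\ge\epsilon$, contradicting \eqref{eq:final}. \qed

\subsection{Proof of Proposition~\ref{prop:baseline}}

Repeat the preceding proof without the chain, so that $N=(\lambda)$, $\tilde A=A$ and $j=0$. There is now no loss in the condition number, and \eqref{eq:final} holds for any $T=\Theta(\log d)$. Success forces $|f_0^\top y|\ge3/4$ and $\|y_B\|\le\epsilon$. Hence it requires $\rho^T\ge d^{1/2-o(1)}/\epsilon$.

For $Q_2$ at $\kappa=1$, use Proposition~\ref{prop:family}, which gives $\log\rho=\arccosh\lambda$. For $Q_1$, only words in the first variable occur. We may then take $A(z)=zI$ and $\rho=\lambda$, and the resulting matrix is normal.

For the upper bounds, a Gaussian vector $g$ satisfies $\|g\|\le C\sqrt d\,|w^\top g|$ with probability at least $2/3$. Lemma~\ref{lem:power} then gives the bound on $Q_1$. If $M$ is normal, then $(M+M^\top)/2$ has the eigenpair $(\lambda_1,v)$, and its other eigenvalues lie in $[-1,1]$. The Chebyshev polynomial of degree $T$ is bounded by $1$ on $[-1,1]$ and has modulus at least $\cosh(T\arccosh\lambda)$ at $\lambda_1$. Applying this polynomial of $(M+M^\top)/2$ to $g$ gives the bound on $Q_2$. \qed

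\section{Missing Proofs of the Upper Bounds}\label{sec:pf-upper}

The characteristic function of \eqref{eq:iter} is
\[
P_F(z)=u(z)I-\tfrac12\big(m_{\theta/z}(F)+m_{\theta/z}(F^\top)\big),
\]
defined when $z\ne0$ and $I-\theta F/z$ is invertible. For such $z$, direct substitution shows that $\cL_F\Xi=z\Xi$ holds exactly when
\begin{equation}\label{eq:eig}
\Xi=\big(x,\ z^{-1}x,\ z^{-1}m_{\theta/z}(F)x,\ z^{-1}m_{\theta/z}(F^\top)x\big)\quad\text{with}\quad P_F(z)x=0 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:stable}}

Let $z=|z|e^{\mathrm it}$ with $|z|\ge1$, let $\zeta=\theta/z$, and let $x\in\mathbb C^d$ be a unit vector. We bound $\psi(z)=x^*P_{F_0}(z)x$ away from zero.

Suppose first that $z$ is real. Then $m_\zeta$ is an automorphism of the unit disk and $|u(z)|\ge\beta_1$. Lemma~\ref{lem:radius} gives
\begin{equation}\label{eq:real}
|\psi(z)|\ge\beta_1-K>0 .
\end{equation}

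For non-real $z$ we use the identity
\[
m_\zeta-m_{\bar\zeta}=\frac{\bar\zeta-\zeta}{1-|\zeta|^2}\,(1-b_\zeta),\qquad b_\zeta:=m_\zeta m_{\bar\zeta}.
\]
It holds because both sides, evaluated at $y$, equal $(\bar\zeta-\zeta)(1-y^2)/\big((1-\zeta y)(1-\bar\zeta y)\big)$. The function $b_\zeta$ is the Blaschke product with zeros $\zeta$ and $\bar\zeta$, so $|b_\zeta|\le1$ on the disk. Since $F_0$ is real, $m_\zeta(F_0^\top)=m_{\bar\zeta}(F_0)^*$. Therefore
\begin{align*}
\Im\psi(z)&=\Im u(z)-\tfrac12\Im\, x^*(m_\zeta-m_{\bar\zeta})(F_0)x\\
&=\Big[\beta_1\cs(|z|)+\beta_2\cc(|z|)-\frac{|\zeta|}{1-|\zeta|^2}\big(1-\Re\, x^*b_\zeta(F_0)x\big)\Big]\sin t .
\end{align*}
By Lemma~\ref{lem:radius} and $|\zeta|\le\theta$,
\begin{equation}\label{eq:imag}
|\Im\psi(z)|\ge\Big(\beta_2-\frac{(K+1)\theta}{1-\theta^2}\Big)|\sin t|,
\end{equation}
which is positive by \eqref{eq:beta}. So $P_{F_0}(z)$ is invertible for all $|z|\ge1$. By \eqref{eq:eig}, $\cL_{F_0}$ has spectral radius less than $1$.

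Now let $|z|=1$. We have $\|F_0\|\le\kappa$ and $\|(I-\theta F_0/z)^{-1}\|\le\kappa/(1-\theta)$. Hence $t\mapsto\psi(e^{\mathrm it})$ is Lipschitz, uniformly in $d$, $F_0$ and $x$. Using \eqref{eq:real} near $z=\pm1$ and \eqref{eq:imag} elsewhere, we get a uniform bound $|\psi(z)|\ge c>0$. Thus $\|P_{F_0}(z)^{-1}\|\le1/c$.

Finally, suppose that $(z-\cL_{F_0})\Xi=Y$, and let $x$ now denote the first block of $\Xi$. The last three block equations show that $\Xi$ has the form in \eqref{eq:eig} up to an error $O(\|Y\|)$. The first block equation then gives $\|P_{F_0}(z)x\|=O(\|Y\|)$. Hence $\|\Xi\|=O(\|Y\|)$, with uniform constants. \qed

\subsection{Proof of Lemma~\ref{lem:grow}}

Let $\Lambda=\lambda_1^n$, so that $Fv=\Lambda v$. Since $P_{-F}(-z)=-P_F(z)$, we may replace $F$ by $-F$ if necessary and assume $\Lambda\ge\lambda^n$. For real $z>\max\{1,\theta\Lambda\}$, the matrix $P_F(z)$ is real symmetric and continuous in $z$. It is positive definite for large $z$, and
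\[
v^\top P_F(z)v=u(z)-m_{\theta/z}(\Lambda).
\]
It suffices to find $z_0\ge R$ in this range at which the last expression is negative. Then $P_F(z)$ is singular for some $z>z_0$, and \eqref{eq:eig} applies.

If $R>\theta\Lambda$, take $z_0=R$. The function $m_{\theta/R}$ is increasing on $[\lambda^n,\Lambda]$, so \eqref{eq:growth} gives the claim. If $R\le\theta\Lambda$, take $z_0$ slightly larger than $\theta\Lambda$. This works because $m_{\theta/z}(\Lambda)\to+\infty$ as $z\downarrow\theta\Lambda$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Below, the constants $c,C>0$ may change from line to line and do not depend on $d,\epsilon,M,L_0$ or $s$. Put
\[
Z^2=\sum_{t\le L}\|\Xi_t\|^2,\qquad\Gamma^2=\sum_{t<L}(w^\top y_t)^2,\qquad\Gamma'^2=\sum_{t<L}(v^\top y'_t)^2 .
\]

\paragraph{The state grows.} Let $\ell$ be a real unit left eigenvector of $\cL_F$ for the eigenvalue in Lemma~\ref{lem:grow}. With probability at least $0.9$ we have $|\ell^\top\Xi_0|\ge c$ and $\|\Xi_0\|\le C\sqrt d$. On this event
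\begin{equation}\label{eq:Zbig}
Z\ge|\ell^\top\Xi_L|\ge R^L|\ell^\top\Xi_0|\ge cR^{L_0}\|\Xi_0\| .
\end{equation}

\paragraph{The growth is due to the outlier.} Let $F_0=M_0^n\in\cD(\kappa)$. By \eqref{eq:split},
\[
\Xi_{t+1}=\cL_{F_0}\Xi_t+\Delta_t,\qquad\|\Delta_t\|\le C|\lambda_1|^n\big(|w^\top y_t|+|v^\top y'_t|\big).
\]
Continue this recursion beyond time $L$ with $\Delta_t=0$ for $t\ge L$. On the unit circle, the resulting sequence has generating function
\[
\sum_{t\ge0}\Xi_tz^{-t}=(z-\cL_{F_0})^{-1}\Big(z\Xi_0+\sum_{t<L}\Delta_tz^{-t}\Big).
\]
Lemma~\ref{lem:stable} and Parseval's identity give $Z\le C\|\Xi_0\|+C|\lambda_1|^n(\Gamma+\Gamma')$. For a large enough constant $L_0$, \eqref{eq:Zbig} lets us absorb the first term. Thus
\begin{equation}\label{eq:ZGamma}
Z\le C|\lambda_1|^n(\Gamma+\Gamma').
\end{equation}

\paragraph{The vector $h$ is a good start.} Condition on $\Xi_0$. Then $w^\top h$ is a centered Gaussian variable with variance
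\[
\varsigma^2=\Gamma^2+\sum_{t<L}\big(w^\top(M^\top)^sy'_t\big)^2 .
\]
We have $(M^\top)^sy'_t=\lambda_1^s(v^\top y'_t)w+(M_0^\top)^sy'_t$, where $1\le\|w\|\le\kappa$ and $\|M_0^s\|\le\kappa$. Also $\|y_t\|,\|y'_t\|\le2\|\Xi_t\|$. The triangle inequality therefore gives
\[
\Gamma\le\varsigma,\qquad|\lambda_1|^s\Gamma'\le\varsigma+CZ,\qquad\big(\mathbb E\|h\|^2\big)^{1/2}\le C\big(Z+|\lambda_1|^s\Gamma'\big).
\]
Inserting the first two bounds in \eqref{eq:ZGamma} yields $Z\le C|\lambda_1|^n\varsigma+C|\lambda_1|^{n-s}Z$. Choose a constant $s\ge n$ with $C\lambda^{n-s}\le1/2$. Then $Z\le C|\lambda_1|^n\varsigma$, and so $(\mathbb E\|h\|^2)^{1/2}\le C|\lambda_1|^n\varsigma$.

By Markov's inequality and Gaussian anti-concentration, with conditional probability at least $0.9$,
\[
0<\|h\|\le C|\lambda_1|^n|w^\top h| .
\]
By Lemma~\ref{lem:power}, the last stage then needs $\gamma^{-1}\log(1/\epsilon)+C$ products. The first two stages use $nL+s$ queries. The success probability is at least $0.81$. \qed

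\subsection{Proof of Proposition~\ref{prop:lanczos}}

Let $n=\max\{1,\lceil2k^2/\gamma\rceil\}$ and $X=(M^n+(M^\top)^n)/2$. The algorithm runs the Lanczos method on $X$, takes a unit Ritz vector $x$ maximizing $|x^\top Xx|$, and runs the power method from $x$. It is invariant under scaling, so we may assume $|\lambda_1|=\lambda$ and $|\lambda_2|\le1$.

Put $\Lambda=\lambda^n\le2e^2$. Since $k\le1$, we have $\Lambda-1\ge n\gamma\ge2k^2\ge2(K-1)$. Subtracting $\operatorname{sgn}(\lambda_1^n)(\Lambda-1)vw^\top$ from $M^n$ leaves a matrix in $\cD(\kappa)$. By Lemma~\ref{lem:radius},
\[
|x^\top Xx|\le K+(\Lambda-1)|w^\top x|\le1+(\Lambda-1)\big(\tfrac12+|w^\top x|\big).
\]
On the other hand, $\|X\|\ge|v^\top Xv|=\Lambda$. Let $\xi=(\Lambda-1)/(4\Lambda)=\Omega(n\gamma)$. Apply Lemma~\ref{lem:KW}, with accuracy $\xi/3$, to the two matrices $2\|X\|I\pm X$. They have the same Krylov spaces as $X$. After $O(\log d/\sqrt\xi)$ steps, with probability at least $2/3$,
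\[
|x^\top Xx|\ge(1-\xi)\|X\|\ge1+\tfrac34(\Lambda-1).
\]
Hence $|w^\top x|\ge1/4$. Each Lanczos step costs $2n$ products, and $n/\sqrt\xi=O(\sqrt{n/\gamma})=O\big((\sqrt\gamma+k)/\gamma\big)$. Lemma~\ref{lem:power} completes the proof. \qed

\section{Summary}\label{sec:summary}

We have shown that the eigenvector condition number decides whether the transpose helps to find the top eigenvector. As $\kappa$ grows, the coefficient of $\log d$ moves from the Lanczos value to the value for the power method. It reaches the latter exactly at $\kappa=3+2\sqrt2$, for every eigen-gap. The coefficient of $\log(1/\epsilon)$ jumps to the value for the power method as soon as $\kappa>1$. Two questions remain open: the exact coefficient of $\log d$ when $2\lambda^2/(\lambda^2+1)<K^2<9$, and the location of the threshold when the two products in a query are charged separately.

\appendix
\section{Technical Lemmas}

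The first lemma is a standard consequence of Kantorovich's inequality. We include the proof for completeness.

\begin{lemma}\label{lem:radius}
Let $F\in\cD(\kappa)$, and let $f$ be a rational function with $|f|\le1$ on the closed unit disk. Then $\|f(F)\|\le\kappa$, and $|x^*f(F)x|\le K$ for every complex unit vector $x$.
\end{lemma}

\begin{proof}
Write $F=VDV^{-1}$, with $V$ scaled so that $W=VV^*$ has spectrum in $[\kappa^{-1},\kappa]$. The first claim follows from $\|f(D)\|\le1$. For the second,
\[
|x^*Vf(D)V^{-1}x|\le\|V^*x\|\,\|V^{-1}x\|\le\tfrac12x^*(W+W^{-1})x\le K.\qedhere
\]
\end{proof}

\begin{lemma}[Power method]\label{lem:power}
Let $M\in\cM_d(\lambda,\kappa)$, $n\ge0$ and $C_0\ge1$. If $0<\|h\|\le C_0|\lambda_1|^n|w^\top h|$ and $j\ge n+\gamma^{-1}\log(2\kappa C_0/\epsilon)$, then $M^jh/\|M^jh\|$ is within $\epsilon$ of $v$ or $-v$.
\end{lemma}

\begin{proof}
By \eqref{eq:split}, $M^jh=\lambda_1^j(w^\top h)(v+y)$ with $\|y\|\le\kappa C_0|\lambda_1|^{n-j}\le\epsilon/2$. Normalizing $v+y$ moves it by at most $\|y\|$.
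\end{proof}

\begin{lemma}[Kuczy\'nski and Wo\'zniakowski {\cite[Theorem 4.2]{KW}}]\label{lem:KW}
Let $Y\in\R^{d\times d}$ be symmetric positive definite, let $g$ be uniform on the unit sphere, and let $0<\xi<1$. With probability at least $1-1.648\sqrt d\,e^{-\sqrt\xi(2j-1)}$, the space $\operatorname{span}\{g,Yg,\dots,Y^{j-1}g\}$ contains a unit vector $x$ with $x^\top Yx\ge(1-\xi)\|Y\|$.
\end{lemma}

\end{document}
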